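# The sharp threshold for stable Fourier imputation of randomly missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be prime, and let each value of a time series on $\mathbb Z_N$ be missing independently with probability $p$, where $p$ is bounded away from $1$ and $\log(1/p)\le(\log N)^{o(1)}$. We prove that there is an absolute constant $\kappa\in[1/23,1/2]$ such that $\kappa N\log(1/p)/\log N$ is the sharp sparsity threshold for stable imputation by Logan's $L^1$ method. Below the threshold, with high probability, all signals are recovered exactly and stably. Above it, any fixed positive relative tolerance in the data produces, for some signal, an error comparable to that signal. We also show that the best constant in the stable form of Talagrand's inequality is asymptotic to $\tau\sqrt{\log N/\log(1/p)}$, with an absolute constant $\tau\in[0.84,3]$. Both constants are characterized by deterministic extremal problems, which we do not solve in closed form.

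## 1. Introduction and main results

Consider a time series $f:\mathbb Z_N\to\mathbb C$ whose values on a set $M$ have been lost. Logan's method fills the gaps by choosing, among the functions consistent with the surviving data, one whose Fourier transform has the least $L^1$ norm. Burstein, Iosevich, Mayeli and Nathan [6] analyzed this method for random $M$ by means of an inequality of Talagrand. They asked how the constant in that inequality depends on the density of $M$ [6, Remark 1.12].

We determine this dependence asymptotically for the form of the inequality that tolerates noise (Theorem 1.2). We also locate the sparsity at which Logan's method stops being stable (Theorem 1.1). Both results come from Theorem 1.6, which says that, after rescaling, the possible shapes of a concentrated Fourier transform of a function supported in $M$ do not depend on the density of $M$.

### 1.1. Notation and conventions

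Throughout, $N$ tends to infinity through the primes. The set $M\subset\mathbb Z_N$ contains each point independently with probability $p=p(N)$, where
$$\limsup p<1,\qquad \log(1/p)\le(\log N)^{o(1)}.\tag{1.1}$$
This covers every fixed $p\in(0,1)$, as well as the density $\gamma_0/\log N$ used in [6]. Put
$$\ell=\log N,\qquad L=\frac{\log N}{\log(1/p)}=\ell^{1+o(1)}.$$

Let $e_x(\xi)=e^{-2\pi i x\xi/N}$, $\widetilde h=\sum_x h(x)e_x$ and $\widehat h=N^{-1/2}\widetilde h$. On discrete sets, $\|\cdot\|_r$ and $\|\cdot\|_{L^r(S)}$ refer to counting measure. We write $\mu$ for the uniform probability measure and $\mu[F]=\int F\,d\mu$. For a function $h$ on a lattice $\Lambda\cong\mathbb Z^r$ we define $\widetilde h$ in the same way, using the characters $e_x$ and the Haar probability measure $\mu$ of the dual torus.

"With high probability" means with probability $1-o(1)$. Constants do not depend on $N$, but may depend on the sequence $p(N)$ unless they are called absolute.

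### 1.2. Logan's method and the Talagrand constant

Given data $y$ on $M^c$ and a tolerance $\eta\ge0$, let $g$ be any solution of
$$g=\operatorname{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad\|u-y\|_{L^2(M^c)}\le\eta.\tag{1.2}$$
For $y=f$ and $\eta=0$, Donoho and Stark [8] showed that $g=f$ whenever $|M|\,|\operatorname{supp}\widehat f|<N/2$. For $p=\gamma_0/\log N$, the results of [6] allow $cN/(\log N\log\log N)$ frequencies. They rest on Talagrand's estimate [17]
$$\|\widehat h\|_{L^2(\mu)}\le C_T\sqrt{\log N\log\log N}\,\|\widehat h\|_{L^1(\mu)},\qquad\operatorname{supp}h\subset M.\tag{1.3}$$

The absolute constants $\kappa$ and $\tau$ in the next two theorems are defined in (1.6). They satisfy
$$1/23\le\kappa\le1/2,\qquad 0.84\le\tau\le3.$$

**Theorem 1.1.** *Let $N$ be prime, assume (1.1), and fix $0<\varepsilon<\kappa$.*

*(a) Let $s=\lfloor(\kappa-\varepsilon)N/L\rfloor$. There is a constant $C$ such that the following holds with high probability. For all $f,y,\eta$ with $\|f-y\|_{L^2(M^c)}\le\eta$ and all $S$ with $|S|\le s$, every solution of (1.2) satisfies*
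$$\|f-g\|_2\le C\big(s^{-1/2}\|\widehat f\|_{L^1(S^c)}+\eta\big).$$
*In particular, every $f$ with at most $s$ frequencies is recovered exactly from exact data.*

*(b) There is $c>0$ such that, for every fixed $\alpha>0$, the following holds with high probability. There is $f\ne0$ with at most $(\kappa+\varepsilon)N/L$ frequencies for which every solution of (1.2) with $y=f$ and $\eta=\alpha\|f\|_2$ satisfies $\|f-g\|_2\ge c\|f\|_2$.*

**Theorem 1.2.** *Let $N$ be prime, assume (1.1), and fix $0<\varepsilon<\tau$. There is a constant $C$ such that, with high probability, every $h:\mathbb Z_N\to\mathbb C$ satisfies*
$$\|\widehat h\|_{L^2(\mu)}\le(\tau+\varepsilon)\sqrt{\frac{\log N}{\log(1/p)}}\;\|\widehat h\|_{L^1(\mu)}+C\|h1_{M^c}\|_{L^2(\mu)}.\tag{1.4}$$
*If $\tau+\varepsilon$ is replaced by $\tau-\varepsilon$, then for every fixed $C$, with high probability, some $h$ violates the inequality.*

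**Remark 1.3.** The last term of (1.4) vanishes when $h$ is supported in $M$. For $p=\gamma_0/\log N$ one may therefore take $C_T=(\tau+o(1))/\log\log N$ in (1.3), whatever the fixed value of $\gamma_0$. The threshold in Theorem 1.1 is then asymptotic to $\kappa N\log\log N/\log N$.

**Remark 1.4.** The sharpness of $\kappa$ and $\tau$ is proved for the stable problems stated above. For noiseless data we obtain the correct order of magnitude. With high probability, exact recovery fails at sparsity $(1/2+\varepsilon)N/L$, and some nonzero $h$ supported in $M$ has $\|\widehat h\|_{L^2(\mu)}\ge0.84\sqrt L\,\|\widehat h\|_{L^1(\mu)}$. We do not prove that noiseless recovery fails between $\kappa N/L$ and $N/(2L)$, and we do not know whether $\kappa=1/2$.

To define the constants, let the *profile* $\Phi_h$ of $h$ be the decreasing rearrangement of $L^{-1/2}|\widetilde h|$ with respect to the measure $L\mu$, extended by zero to $(0,\infty)$. Then $\|\Phi_h\|_2=\|h\|_2$ and $\|\Phi_h-\Phi_{h'}\|_2\le\|h-h'\|_2$. On $\mathbb Z_N$,
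$$\int_0^{sL/N}\Phi_h=\sqrt{L/N}\,\max_{|S|=s}\|\widehat h\|_{L^1(S)}.\tag{1.5}$$
A sequence of functions is *concentrated* if
$$\lim_{\delta\to0}\limsup\int_{\{\Phi_h\le\delta\}}\Phi_h^2=0.$$
This holds whenever $\|\Phi_h\|_1$ stays bounded.

**Definition 1.5.** A finite family of vectors is *$L$-admissible* if every linear subspace $V$ contains at most $L\dim V$ of its members. Let $\mathcal P$ be the set of all $L^2(0,\infty)$-limits of profiles $\Phi_{h_n}$, where $L_n\to\infty$, $h_n$ is a unit vector supported on an $L_n$-admissible subset of some $\mathbb Z^{r_n}$, and the profile is formed with the parameter $L_n$. Put
$$\tau=\sup_{\phi\in\mathcal P}\frac1{\|\phi\|_1},\qquad\kappa=\inf\Big\{\beta:\int_0^\beta\phi\ge\int_\beta^\infty\phi\ \text{ for some }\phi\in\mathcal P\Big\}.\tag{1.6}$$

**Theorem 1.6.** *Let $N$ be prime and assume (1.1).*

*(a) There are families $\mathcal E_N$ with $\Pr(M\in\mathcal E_N)\to1$ and the following property. Along any sequence of primes $N\to\infty$, let $h_N$ be a concentrated sequence of unit vectors, each supported in a member of $\mathcal E_N$. Then a subsequence of $\Phi_{h_N}$ converges in $L^2$ to an element of $\mathcal P$.*

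*(b) For every $\phi\in\mathcal P$ and $\varepsilon>0$, with high probability some unit vector $h$ supported in $M$ satisfies $\|\Phi_h-\phi\|_2<\varepsilon$.*

### 1.3. Connections with earlier work

Talagrand's theorem was extended to arbitrary proportions by Guédon, Mendelson, Pajor and Tomczak-Jaegermann [13]. The strongest general results we know are due to Burstein, Iosevich and Krause. They obtain the factor $\sqrt{\log N\log\log N}$ for proportional subsets of bounded orthonormal systems [5]. They also prove a restricted isometry estimate that allows sparsity of order $N/(\log N\log\log N)$ for a proportional sample [4]. These results apply equally to the Walsh system, where subspaces cause an additional logarithmic loss in a wide range of sparsities [2]. Our argument instead passes from $\mathbb Z_N$ to lattices and uses Euclidean geometry.

Several ingredients are borrowed.

- The greedy descent of Lemma 2.4 is from [3]. Its consequence (2.7) is a version of Chang's lemma [7].
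- Lemma 2.1 is a form of the theorem of Barthe [1] and Forster [10]. Dvir, Saraf and Wigderson [9] used that theorem to find correlated pairs in short linear dependencies.
- Weighing the size of a subset of a random set against its Freiman dimension is familiar from Green and Morris [12].
- The product in Section 2.5 is McLeish's [16].
- Recovery is deduced from a robust null space property in the standard way [11].

## 2. Proofs of theorems

### 2.1. Preliminaries

The following known lemma is proved in the Appendix.

**Lemma 2.1.** *If $(v_x)$ is an $L$-admissible family in a real vector space, there is an inner product for which $\sum_x\cos^2(v_x,v)\le L+2$ for every $v\ne0$.*

If $m$ nonzero vectors are linearly dependent, their normalized Gram matrix has trace $m$ and rank at most $m-1$. Hence
$$\sum_{i\ne j}\cos^2(v_i,v_j)\ge\frac m{m-1}.\tag{2.1}$$
Call two nonzero vectors *$m$-close* if $|\cos|\ge1/m$. Every dependent list of at most $m+1$ nonzero vectors contains an $m$-close pair. Each vector is $m$-close to at most $m^2(L+2)$ members of an $L$-admissible family.

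Apply (2.1) to the solutions of $x_1+x_2=x_3+x_4$, and use Cauchy–Schwarz in the two variables outside a given pair. For $h$ supported on an $L$-admissible set this gives
$$\mu[|\widetilde h|^4]\le9\|h\|_2^2\sum_{x,y}|h(x)h(y)|\cos^2(x,y)\le9(L+2)\|h\|_2^4.\tag{2.2}$$

**Lemma 2.2.** *Let $\|h\|_2\le1$, let $w(x)=|h(x)|+|h(-x)|$, and let $m$ be even. Suppose that a graph on $\operatorname{supp}h$, with loops, has degrees $O(L)$. Suppose also that every vanishing signed sum of at most $m$ points contains two adjacent terms. Then $\mu[\widetilde w^m]=O_m(L^{m/2-1})$.*

*Proof.* Let $\gamma(z)$ be the sum of $|h(x)h(y)|$ over the representations $z=\pm x\pm y$ with $x,y$ adjacent. Then $\|\gamma\|_1=O(L)$ and
$$\mu[\widetilde w^m]\le\binom m2\mu[\widetilde\gamma\,\widetilde w^{m-2}].\tag{2.3}$$
Since $\widetilde w$ is real and $|\widetilde\gamma|\le\|\gamma\|_1$, induction finishes the proof. ∎

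We compare profiles through characteristic functions. For $h(0)=0$ and $\zeta\in\mathbb C$, put
$$X_h=L^{-1/2}\operatorname{Re}(\bar\zeta\,\widetilde h),\qquad\psi_h(\zeta)=L\,\mu[1-e^{iX_h}].$$
Since $\mu[X_h]=0$,
$$|\psi_h(\zeta)-\psi_{h'}(\zeta)|\le|\zeta|^2\|h-h'\|_2(\|h\|_2+\|h'\|_2).\tag{2.4}$$
Applied to scalar multiples of $h$, this also gives local equicontinuity in $\zeta$. Call two sequences *equivalent* if $\psi_h-\psi_{h'}\to0$ pointwise. Let $\nu_h$ be the image of the measure $\Phi_h^2\,dt$ under $\Phi_h$, viewed as a measure on $[0,\infty]$.

**Lemma 2.3.** *Let $h$ be a sequence of unit vectors with $\nu_h\to\nu$ weakly. Every equivalent sequence of unit vectors has the same limit $\nu$. The sequence is concentrated if and only if $\nu\{0\}=0$. If also $\nu\{\infty\}=0$, then $\Phi_h$ converges in $L^2$ to a function determined by $\nu$.*

*Proof.* The average of $\psi_h$ over $|\zeta|=\lambda$ is $\int u^{-2}(1-J_0(\lambda u))\,d\nu_h(u)$, where $J_0$ is the Bessel function. The integrand is continuous on $[0,\infty]$. By uniqueness in the Lévy–Khintchine formula in the plane, these integrals determine a finite measure on $[0,\infty)$. The total mass then determines the atom at infinity.

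The second assertion is the definition of concentration. Finally, $|\{\Phi_h>u\}|=\int_{v>u}v^{-2}d\nu_h(v)$. Thus $\Phi_h$ converges almost everywhere to a function of squared norm $\nu((0,\infty))$. If that number is $1$, the convergence holds in $L^2$. ∎

### 2.2. Proofs of Theorems 1.1 and 1.2

In this subsection we assume Theorem 1.6.

*Bounds for the constants.* By (2.2), every $\phi\in\mathcal P$ has $\|\phi\|_2=1$ and $\|\phi\|_4^4\le9$. Hölder's inequality gives $\|\phi\|_1\ge1/3$, so $\tau\le3$. If $\int_0^\beta\phi\ge\frac12\|\phi\|_1$, then $\sqrt3\,\beta^{3/4}\ge1/6$, so $\kappa\ge1/23$.

For integer $L$, the set $\{(1,j):1\le j<2L\}$ is $L$-admissible. The normalized weights $\sin(\pi j/2L)$ have as limiting profile a multiple of the rearrangement of $|F|$ with respect to $dt/2$, where $F(t)=\cos(\pi t)/(1-4t^2)$. The convergence holds in $L^1$ and $L^2$, because the transforms decay uniformly like $t^{-2}$.

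The Fourier transform of $F$ vanishes outside $(-1/2,1/2)$, so $\int F(t)\operatorname{sgn}\cos(\pi t)\,dt=0$. This says that half of $\int|F|$ comes from $|t|\le1/2$, and hence $\kappa\le1/2$. Also $\int F^2=\pi^2/8$ and $\int|F|=\operatorname{Si}(\pi)$, which gives $\tau\ge\pi/(2\operatorname{Si}(\pi))>0.84$.

By the second moment calculation at the end of Section 2.7, $M$ contains a progression of length $(2-\varepsilon)L$ with high probability. The same weights on that progression give the two lower bounds in Remark 1.4.

*Proof of (1.4).* Suppose that no $C$ works for all large $N$ and all $M\in\mathcal E_N$. Then there is a sequence of unit vectors with $\|h\|_{L^2(M^c)}\to0$ and $\|\Phi_h\|_1\le1/(\tau+\varepsilon)$. Apply Theorem 1.6(a) to the normalized functions $h1_M$. Along a subsequence $\Phi_h\to\phi\in\mathcal P$. Fatou's lemma gives $\|\phi\|_1\le1/(\tau+\varepsilon)$, a contradiction.

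*Proof of Theorem 1.1(a).* We claim that there are $\rho<1$ and $C$ such that
$$\|\widehat h\|_{L^1(S)}\le\rho\|\widehat h\|_{L^1(S^c)}+C\sqrt s\,\|h\|_{L^2(M^c)}\tag{2.5}$$
for all large $N$, all $M\in\mathcal E_N$, all $h$, and all $|S|\le s$.

Otherwise, take unit counterexamples with $\rho\to1$ and $C\to\infty$. The left side is at most $\sqrt s$. Hence $\|h\|_{L^2(M^c)}\to0$ and $\|\Phi_h\|_1$ is bounded. Theorem 1.6(a), (1.5) and Fatou's lemma produce $\phi\in\mathcal P$ with $\int_0^{\kappa-\varepsilon}\phi\ge\int_{\kappa-\varepsilon}^\infty\phi$. This contradicts (1.6).

Now let $h=f-g$. Then $\|h\|_{L^2(M^c)}\le2\eta$, and minimality gives
$$\|\widehat h\|_{L^1(S^c)}\le\|\widehat h\|_{L^1(S)}+2\|\widehat f\|_{L^1(S^c)}.$$
With (2.5) this yields $\|\widehat h\|_1\le C(\|\widehat f\|_{L^1(S^c)}+\sqrt s\,\eta)$. Inserting this in (1.4) proves (a).

*Sharpness.* Let $\phi\in\mathcal P\cap L^1$ and $\delta>0$. Take a large constant $T$, and then take $h$ from Theorem 1.6(b) with an error much smaller than $\delta/\sqrt T$. Keep only its $\lceil TN/L\rceil$ largest Fourier coefficients. The resulting function, still called $h$, satisfies
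$$\|h\|_{L^2(M^c)}+\|\Phi_h-\phi\|_1+\|\Phi_h-\phi\|_2\le\delta.$$
Choosing $\|\phi\|_1<1/(\tau-\varepsilon)$ and $\delta$ small proves the last assertion of Theorem 1.2.

For Theorem 1.1(b), choose $\beta<\kappa+\varepsilon$ and $\phi$ with $\int_0^\beta\phi>\int_\beta^\infty\phi$. Let $S$ carry the $\lceil\beta N/L\rceil$ largest values of $|\widehat h|$, and put $\widehat f=\widehat h1_S$. For small $\delta$ we have $\|f\|_2\asymp1$, and $f-h$ is feasible in (1.2). Therefore
$$\|\widehat g\|_1\le\|\widehat h\|_{L^1(S^c)}\le\|\widehat f\|_1-c\sqrt{N/L},$$
with $c>0$ independent of $\alpha$. Cauchy–Schwarz on $S$ gives $\|f-g\|_2\ge c'\|f\|_2$. ∎

### 2.3. Concentrated functions avoid sets with short descriptions

Let $\mathsf K(B)$ be the prefix Kolmogorov complexity of a finite object $B$ given $N$, measured in natural units [15]. We need only two facts. First, $\sum_Be^{-\mathsf K(B)}\le1$. Second, a self-delimiting description from which a fixed algorithm computes $B$ bounds $\mathsf K(B)$ up to $O(1)$.

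Real parameters in descriptions are rounded to $O(\ell)$ digits, and inequalities are tested on rational approximations. Every threshold below leaves room for this.

Let $\mathcal E_N$ consist of the sets $M$ such that, for all $B\subset\mathbb Z_N$ and all integers $1\le\lambda\le\ell$,
$$\big(\log(1/p)-2e^{-\lambda}\big)|B\cap M|\le\mathsf K(B)+\lambda|B\setminus M|+2\log\ell.\tag{2.6}$$
If $e^a=(1-e^{-\lambda})/p$, then $\exp(a|B\cap M|-\lambda|B\setminus M|)$ has expectation at most $1$. Markov's inequality and a union bound give $\Pr(M\notin\mathcal E_N)\le1/\ell$.

Put $a_j=2^{-j}$ and $q=2\lceil\log\ell\rceil$, and let $q'$ be the exponent conjugate to $q$. The next lemma is also proved in the Appendix.

**Lemma 2.4** ([3]). *Let $G:\mathbb Z_N\to\mathbb C$, and let $C_j\subset\mathbb Z_N$ be given for $j$ in a finite set of integers. There are functions $F_j$ with the following properties. Each $F_j$ is obtained from its predecessor, initially $0$, by adding $n_j$ terms $\frac{a_j}{8q}\sigma e_x$ with $x\in C_j$ and $\sigma^4=1$. The function $H_j=\|F_j\|_{L^q(\mu)}^{2-q}|F_j|^{q-2}F_j$, taken to be $0$ if $F_j=0$, satisfies*
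$$|\mu[(G-H_j)\overline{e_x}]|\le a_j/4\quad(x\in C_j).$$
*Moreover, $\sum_ja_j^2n_j\le Cq\|G\|_{L^{q'}(\mu)}^2$.*

Until Section 2.7, $h$ is a concentrated sequence of unit vectors supported in sets $M\in\mathcal E_N$. The *mass* of a set is the sum of $|h|^2$ over it. To *discard* a set is to replace $h$ by zero there.

Let $G=\widetilde h\,1_{\{|\widetilde h|>\sqrt L/\log\ell\}}$, and write $G=\widetilde{h'}$. Concentration gives $\|h-h'\|_2=o(1)$. Since $G$ is supported on a set of measure at most $\ell^{-1+o(1)}$,
$$\|h'\|_\infty\le\|G\|_{L^{q'}(\mu)}\le\ell^{-1/2+o(1)}.$$
Discard the point $0$, the points where $|h|<1/N$, and those where $|h-h'|>|h|/8$. Their total mass is $o(1)$.

Put $A_j=\{|h|\ge a_j\}$, and call the least $j$ with $x\in A_j$ the *level* of $x$. From now on we use only the $O(\ell)$ levels with $N^{-2}\le a_j\le\ell^{-0.4}$.

Apply Lemma 2.4 with $C_j=\mathbb Z_N$. Every point of $A_j$ lies in the spectrum of $H_j$. As $q$ is even, the frequencies used so far form increasing sets $Y_j$ such that
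$$\sum_ja_j^2|Y_j|\le\ell^{-1+o(1)},\qquad A_j\subset\{\text{signed sums of }q-1\text{ points of }Y_j\}.\tag{2.7}$$

**Lemma 2.5.** *Let $J$ be a set of levels, and suppose that $\sum_{j\in J}a_j^2|C_j|\le e^{2\sqrt\ell}$. Let $K_j$ be the complexity of the list $(i,C_i)_{i\in J,\,i\le j}$. Then, uniformly in these data,*
$$\sum_{j\in J}a_j^2|A_j\cap C_j|\le\frac{1+o(1)}{\log(1/p)}\sum_{j\in J}a_j^2K_j+o(1).$$

*Proof.* Apply Lemma 2.4 to $G$ and these sets. Let
$$B_j=\{x\in C_j:|\mu[H_j\overline{e_x}]|\ge a_j/2\}.$$
Then $A_j\cap C_j\subset B_j\cap M$. On $B_j\setminus M$ we have $|h-h'|\ge a_j/5$, so $\sum a_j^2|B_j\setminus M|=o(1)$.

To describe $B_j$, it suffices to give the sets $C_i$ and the multisets of terms added at the levels $i\le j$. For $u\ge1$, the logarithm of the number of $n$-element multisets from $D$ objects is at most $nu+2De^{-u}$. Taking $u=3\sqrt\ell$, we get
$$\mathsf K(B_j)\le K_j+C\sum_{i\in J,\ i\le j}\big(\sqrt\ell\,n_i+e^{-3\sqrt\ell}|C_i|+1\big).$$
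After multiplication by $a_j^2$ and summation in $j$, the last term contributes $o(1)$. Sum (2.6) with these weights, and let $\lambda\to\infty$ slowly. ∎

Say that a family $(C_j)$ *captures* the points of level $j$ that lie in $C_j$. Define its *cost* to be
$$\sum_{j:\,C_j\ne\emptyset}a_j^2\big(\mathsf K(C_j)+\log\ell+e^{-\sqrt\ell}|C_j|\big).$$
Lemma 2.5 implies that every family satisfies
$$\text{captured mass}\le C\,\frac{\text{cost}}{\log(1/p)}+o(1).\tag{2.8}$$
(If the size hypothesis of that lemma fails, this is trivial.)

We also need a version without the error term. Choose a family maximizing $(\text{captured mass})-\ell^{0.01}(\text{cost})$. Its cost is at most $\ell^{-0.01}$, so it captures mass $o(1)$. Discard the captured points. Cost is subadditive under levelwise unions, so for the remaining function every family satisfies
$$\text{captured mass}\le\ell^{0.01}\cdot\text{cost}.\tag{2.9}$$
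All these estimates persist when further points are discarded.

### 2.4. Linear models

A *block* is the set of points whose levels lie in a given interval. The *width* of an interval of levels is the ratio of its largest $a_j$ to its smallest. Put $k=\lfloor\ell^{0.15}\rfloor$.

**Lemma 2.6.** *Let $P_0,P_1,\dots$ be blocks, in order of decreasing amplitude, on which $|h|\ge\exp(-2\ell^{0.2})$. Suppose that they have width at most $\ell^{1/4}$ and are separated by intervals of width at least $\ell^c$, for a fixed $c>0$. After discarding mass $o(1)$, one can assign to the points of each $P_b$ vectors $v_x$, in a real space depending on $b$, so that:*

*(i) the family $(v_x)_{x\in P_b}$ is $(1+o(1))L$-admissible;*

*(ii) if $\sum\pm x_i=0$ has at most $k$ terms, all in $P_0\cup\dots\cup P_b$, then $\sum_{x_i\in P_b}\pm v_{x_i}=0$;*

*(iii) if the levels of $P_0$ satisfy $a_j\ge\ell^{-0.65}$, then the vectors $v_x$, $x\in P_0$, lie in a lattice that has a homomorphism to $\mathbb Z_N$ sending each $v_x$ to $x$.*

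*Proof.* Let $Y^b$ be the set $Y_j$ at the last level of $P_b$, and put $Y^{-1}=\emptyset$. Let $\varphi:\mathbb Z^{Y^b}\to\mathbb Z_N$ be the natural homomorphism. Let $\mathcal R$ be generated by the vectors of $\ker\varphi$ with $\ell^1$ norm at most $kq$, together with the coordinate vectors of $Y^{b-1}$. Represent each $x\in P_b$ as in (2.7), and let $v_x$ be the class of its representative modulo the real span of $\mathcal R$. This gives (ii).

Fix $\varepsilon>0$ and put $L'=\lceil(1+\varepsilon)L\rceil$. Go through $P_b$ in order of decreasing $|h|$, keeping a point if the kept family remains $L'$-admissible. Call $V$ *tight* if it contains exactly $L'\dim V$ kept vectors. By the dimension formula, sums of tight subspaces are tight. Let $V_j$ be the largest tight subspace after level $j$. These spaces increase and are spanned by kept vectors. Moreover, $V_j$ contains the vectors of all $r_j$ points of $P_b$ rejected so far.

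Let $C_j$ be the image under $\varphi$ of the integer vectors of $\ell^1$ norm less than $q$ whose classes lie in $V_j$. Then
$$|A_j\cap C_j|\ge L'\dim V_j+r_j,\qquad|C_j|\le\exp(\ell^{0.2+o(1)}).$$

We now describe these sets. The preimages of the $V_j$ have nested bases consisting of generators of $\mathcal R$ and $\dim V_j$ representatives of kept points. Listing these vectors takes length at most $\ell^{0.35+o(1)}|Y^b|$. Listing their values under $\varphi$ takes length at most $\ell(\dim V_j+|Y^{b-1}|)+O(|Y^b|)$.

By Hadamard's inequality, such a basis generates a subgroup of index at most $(kq)^{|Y^b|}$ in the integer points of its span. So there are at most that many extensions of $\varphi$ to those points. A block has $O(\log\ell)$ levels. Its sets up to level $j$ therefore have a joint description of length at most
$$\ell\dim V_j+\ell|Y^{b-1}|+\ell^{0.35+o(1)}(|Y^b|+1).$$
All the sets belonging to an earlier block $b'$ have a description of length at most $C\ell(|Y^{b'}|+1)$.

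Multiply by $a_j^2$ and sum over the levels of all the blocks. By (2.7) and the separation, the terms coming from earlier blocks contribute $o(1)$. By (2.7) and the bound on widths, the last term in the display contributes at most $\ell^{0.5+0.35-1+o(1)}$. Lemma 2.5 now gives
$$\sum a_j^2(L'\dim V_j+r_j)\le(1+o(1))L\sum a_j^2\dim V_j+o(1).$$
Thus the rejected mass is $o(1)$. Letting $\varepsilon\to0$ slowly proves (i).

In case (iii) we have $|Y^0|\le\ell^{0.3+o(1)}$. The torsion subgroup of $\mathbb Z^{Y^0}/\mathcal R$ then has order at most $(kq)^{|Y^0|}<N$. Since $N$ is prime, $\varphi$ vanishes on this subgroup and factors through the torsion-free quotient. ∎

### 2.5. Reduction to small support

**Proposition 2.7.** *The sequence $h$ is equivalent to a sequence of unit vectors supported on at most $2\ell^{1.22}$ points of $M$.*

We shall divide the small coefficients into clusters of $O(L)$ points and show that their sum is asymptotically Gaussian, with a variance that depends on the frequency. A small sample of the clusters then has the same distribution.

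*Proof.* Fix a large integer $\omega$ and a number $\zeta\in\mathbb C$. Constants may depend on both, except in bounds of the form $O(1/\omega)$. The functions constructed will not depend on $\zeta$.

**Step 1. Blocks.** Divide the levels with $a_j\le\exp(-\ell^{0.2})$ into consecutive intervals of width about $\ell$. Discard every $\omega$-th interval, using the residue class of least mass. Call the blocks beyond the first discarded interval *fine*. They have width $\ell^{O(1)}$.

Do the same between the amplitude $\ell^{-0.6}$ and that first discarded interval, now with intervals of width about $\ell^{0.005/\omega}$. The first resulting block, which includes all larger amplitudes, is *coarse*. The others are *middle* blocks. We have $|h|\ge\ell^{-0.61}$ on the coarse block, and $|h|=O(\ell^{-0.6})$ elsewhere. The discarded mass is $O(1/\omega)$.

Apply Lemma 2.6 to the coarse and middle blocks, and then Lemma 2.1 to each family of vectors. Let $w$ be the function of Lemma 2.2 formed from the middle part of $h$. By Lemma 2.6(ii), a vanishing signed sum of at most $m$ middle points contains an $m$-close pair in the last block that it meets. Consequently
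$$\mu[\widetilde w^m]=O_m(L^{m/2-1})\qquad(m\text{ even}).\tag{2.10}$$

**Step 2. Clusters.** We first attach a symmetric set $D\ni0$ to each middle or fine block.

For the middle blocks, (2.10) and interpolation give $\|\widetilde w^2\|_{L^{q'}(\mu)}=O(1)$. Apply Lemma 2.4 to $\widetilde w^2$ at a single level $a_j\asymp\ell^{-0.01}$, with $C_j=\mathbb Z_N$. Let $D$ consist of the signed sums of at most $q-1$ of the $\ell^{0.02+o(1)}$ frequencies used. Then
$$w*w\le\ell^{-0.01}\quad\text{outside }D.\tag{2.11}$$

For a fine block, put $\theta=\exp(-\ell^{0.1})$ and start with $D=\{0\}$. Call $x$ *crowded* if more than $\omega L$ points $y$ of the block satisfy $|h(y)|\ge|h(x)|$ and $y\in\pm x+D$. Add $\pm d$ to $D$ as long as some $d\notin D$ violates
$$\sum_{\substack{\pm x\pm y=d\\x,y\text{ uncrowded}}}|h(y)|^2\le\theta.\tag{2.12}$$
Charge each pair used in this process to its point of smaller amplitude. A point is charged for at most $\omega L+O(1)$ pairs. The block has width $\ell^{O(1)}$, so the process ends with $|D|\le\ell^{O(1)}/\theta$.

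In either case let $R=\lfloor\ell^{0.01}\rfloor$, and write $RD$ for the $R$-fold sumset. Call $x$ *bad* if more than $\omega L$ points $y$ of its block satisfy $|h(y)|\ge|h(x)|$ and $y\in\pm x+RD$. Crowded points are bad.

For each middle or fine level $j$, let $T_j$ contain each point of $A_j$ independently with probability $1/(\omega L)$, and put $C_j=\pm T_j+RD$. This family captures each bad point with probability at least $1/2$. Its expected cost is at most $C\ell/(\omega L)+o(1)$, with $C$ absolute. Indeed, $|RD|\le\exp(\ell^{0.12})$, while $\mathsf K(D)\le\ell^{1.03}$ for middle blocks and $\mathsf K(D)\le\theta^{-2}$ for fine blocks. By (2.8), the bad points have mass $O(1/\omega)+o(1)$. Discard them.

Join two remaining points of a block if $y\in\pm x+D$. A ball of radius at most $R/2$ has at most $\omega L$ points, since its point of least amplitude is not bad. Its mass is therefore at most $\ell^{O(1)}$ times that of its center. Hence, for some radius, the next layer has only $O(\log\ell/R)$ times the mass of the ball. Declare this ball a cluster, discard the next layer, and repeat on the remaining points.

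We lose mass $o(1)$ and obtain clusters $c$ with $|c|\le\omega L$. Points $x,y$ in different clusters of one block satisfy $\pm x\pm y\notin D$.

Write $h_c=h1_c$, $X_c=X_{h_c}$ and $X_y=X_{h1_{\{y\}}}$. Split $X_h=X_0+X_1+X_2$ into its coarse, middle and fine parts. Let $Q_1$ and $Q_2$ be the sums of $X_c^2$ over the middle and the fine clusters, and put $Q=Q_1+Q_2$. By Cauchy–Schwarz within clusters, the coefficients of each $Q_i$ have bounded absolute sum. Also
$$Q=O(1),\qquad\mu[Q]=O(1/L),\qquad\max_c\|X_c\|_\infty=o(1).\tag{2.13}$$
The next two steps prove that
$$\mu[e^{iX_h}]=\mu[e^{iX_0-Q/2}]+o(1/L).\tag{2.14}$$

**Step 3. The fine blocks.** Let $\Pi=\prod(1+iX_c)$, the product being over the fine clusters. By (2.13), $\Pi$ is bounded and $e^{iX_2}=\Pi e^{-Q_2/2}+o(1)Q_2$.

By sampling the coefficients of $Q_2$ (Maurey's argument), choose a real trigonometric polynomial $Q'$ with $O(\theta^{-2})$ terms and $\|Q_2-Q'\|_{L^2(\mu)}\le\theta$. Set
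$$W=\exp\big(iX_0+iX_1-\tfrac12\max(Q',0)\big).$$
We claim that $\mu[W(\Pi-1)]=o(1/L)$. This will give
$$\mu[e^{iX_h}]=\mu[e^{iX_0+iX_1-Q_2/2}]+o(1/L).\tag{2.15}$$

For a fine level $j$ and $u\in[0,1]$, multiply the coefficients of level $j$ by $u$ and delete those of later levels. Denote the resulting quantities by $X_c^{j,u}$, $X_y^{j,u}$ and $\Pi^{j,u}$. The bounds (2.13) still apply. Let $c(x)$ be the cluster of $x$. For a sign $\sigma$ and $x$ of level $j$, put
$$z(x)=\mu\Big[We_{\sigma x}\prod_{c\ne c(x)}(1+iX_c^{j,u})\Big].$$
Differentiating in $u$ and summing over $j$ reduces the claim to the estimate
$$\sum_x|h(x)||z(x)|=o(L^{-1/2}),\quad\text{uniformly in }u,\sigma.\tag{2.16}$$

We first show that
$$\|z\|_2=O(L^{-1/2}\log\ell).\tag{2.17}$$
Restoring the omitted factor changes $z$ by a vector of squared norm $O(\log\ell/L)$. This follows from Bessel's inequality for each cluster and each of the $O(\log\ell)$ levels that it meets.

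Next, for $j'<j$, put $\Delta_c=X_c^{j,u}-X_c^{j',u}$. Logarithmic differentiation along a segment gives
$$|\Pi^{j,u}-\Pi^{j',u}|\le C\Big|\sum_c\Delta_c\Big|+C\Big(\sum_c\Delta_c^2\Big)^{1/2}.$$
The squared $L^2(\mu)$ norm of this increment is at most $C/L$ times the mass of the levels in $[j',j]$. As in the Rademacher–Menshov argument, write $W\Pi^{j,u}-W$ as a sum of increments over dyadic intervals of levels, at most one from each of $O(\log\ell)$ generations. By Bessel's inequality each generation contributes $O(L^{-1/2})$ to the norm. So does $W$, because $\|W-1\|_{L^2(\mu)}=O(L^{-1/2})$. This proves (2.17).

Call a point $x$ of level $j$ *exceptional* if $|z(x)|\ge a_j/\ell$. We shall capture these points cheaply.

Fix $j$ and put $t=\ell^{-1.05}$. Each cluster in the block containing level $j$ independently selects at most one of its points of level at most $j$, each such point having probability $t$. This is possible because $t\omega L=o(1)$. If $T$ is the selected set, define
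$$\Pi_T=\prod_{c\text{ in earlier fine blocks}}(1+iX_c)\prod_{y\in T}\big(1+iX_y^{j,u}/t\big),\qquad Z(d)=\mu[W\Pi_Te_d].$$
Independence and Parseval's identity give
$$\mathbb E\|Z\|_2^2\le C\exp\big(|\zeta|^2/(tL)\big)\le\exp(\ell^{0.06}).\tag{2.18}$$

Condition on the event that $c(x)$ selects nothing. Then $Z(\sigma x)$ has mean $z(x)$. By the Efron–Stein inequality, its conditional variance is at most
$$\frac1t\sum_{y\notin c(x)}\mathbb E\big|\mu[W\Pi_{T\setminus(c(x)\cup c(y))}X_y^{j,u}e_{\sigma x}]\big|^2\le\frac C{tL}\sum_{y\notin c(x)}\sum_\pm|h(y)|^2\,\mathbb E|Z(\sigma x\pm y)|^2,$$
where $y$ runs over the block. The last inequality holds because, with probability at least $1/2$, neither of two given clusters selects a point.

By (2.12) and (2.18), the sum of these variances over the points of level $j$ is at most $\theta^{1/2}$. Chebyshev's inequality now shows that, outside a set of mass $O(\ell^2\theta^{1/2})$, each exceptional point of level $j$ belongs with probability at least $1/4$ to
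$$C_j=\{x:|Z(\sigma x)|\ge a_j/(2\ell)\}.$$

By (2.18), $\mathbb E\,a_j^2|C_j|\le4\ell^2\exp(\ell^{0.06})$. To describe $C_j$, we list $Q'$, the set $T$, and the points of all earlier blocks, with their coefficients. Each entry takes length $O(\ell)$. In the expected cost of the family $(C_j)$, the sets $T$ contribute $O(t\ell)$. Earlier blocks contribute $O(1/\ell)$, because of the discarded intervals. All other terms are smaller.

By (2.9), the exceptional points have mass $O(\ell^{-0.04})$. With (2.17) we obtain
$$\sum_x|h(x)||z(x)|\le\ell^{-1}+O(\ell^{-0.02}L^{-1/2}\log\ell).$$
This proves (2.16), and hence (2.15).

**Step 4. The middle blocks.** Let $E_m$ be the $m$-th elementary symmetric function of the $X_c$, where $c$ runs over the middle clusters. We claim that, for fixed $m\ge1$ and $U\in\{1,e^{iX_0}\}$,
$$\sup_d|\mu[Ue_dE_m]|=o(1/L).\tag{2.19}$$

We have $|X_0|\le\ell^{0.11+o(1)}$, and $\|E_m\|_{L^2(\mu)}=O(1)$ by (2.10). So we may replace $U$ by its Taylor polynomial $1+P$ of degree $\lfloor k/3\rfloor$. Here $\|P\|_{L^2(\mu)}=O(L^{-1/2})$. The spectrum of $1+P$ lies in the set $\Sigma$ of signed sums of at most $k/3$ coarse points.

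Let $r(z)$ be the sum of $\prod|h(x_i)|$ over the signed $m$-tuples from distinct middle clusters with sum $z$. It is enough to show that
$$L^{1-m/2}r(-d)+L^{(1-m)/2}\|r\|_{L^2(\Sigma-d)}=o(1).\tag{2.20}$$

Consider the tuples with sum in $\Sigma-d$ whose last block is $P_b$. Subtracting two of the corresponding relations and using Lemma 2.6(ii), we see that $\sum_{x_i\in P_b}\pm v_{x_i}$ is the same vector $v^b$ for all of them. Each tuple therefore contains an $m$-close pair in $P_b$, or else $v^b\ne0$ and the tuple contains a point of $P_b$ that is $m$-close to $v^b$.

Let $\gamma_1$ be the symmetrization of $|h|$ restricted to the points of the second kind, over all $b$. Let $\gamma_2(z)$ be the sum of $|h(x)h(y)|$ over $m$-close pairs in distinct clusters of one block with $\pm x\pm y=z$. On $\Sigma-d$ we then have
$$r\le C_m\big(\gamma_1*w^{*(m-1)}+\gamma_2*w^{*(m-2)}\big),\tag{2.21}$$
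the second term being absent for $m=1$. The amplitudes of the blocks decrease geometrically. Lemma 2.1 and (2.11) therefore give
$$\|\gamma_1\|_1=O(L\ell^{-0.6}),\quad\|\gamma_1\|_\infty=O(\ell^{-0.6}),\quad\|\gamma_2\|_1=O(L),\quad\|\gamma_2\|_\infty\le\ell^{-0.01}.$$

It follows that $\widetilde\gamma_1/\sqrt L$ and $\widetilde\gamma_2/L$ are uniformly bounded and tend to zero in $L^2(L\mu)$. By (2.10), $\widetilde w/\sqrt L$ is bounded in $L^a(L\mu)$ for each fixed $2\le a<\infty$. By Hölder's inequality, $L^{-m/2}$ times the transform of the right side of (2.21) tends to zero in $L^2(L\mu)$. For $m\ge3$ it also tends to zero in $L^1(L\mu)$.

This proves (2.20), except for its first term when $m\le2$. In those cases use $\sqrt L\|\gamma_1\|_\infty=o(1)$ and $\|\gamma_1\|_2+\|\gamma_2\|_\infty=o(1)$, respectively. Thus (2.19) holds.

Newton's identities and (2.13) give
$$\frac{X_1^m}{m!}=\sum_{2j\le m}\frac{(Q_1/2)^j}{j!}E_{m-2j}+o(1)\,Q_1(1+|X_1|)^m.$$
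The error has integral $o(1/L)$, by (2.10) and (2.13). Let $V$ be either $1$ or $e^{iX_0-Q_2/2}$. The coefficients of $Q_1^j$ and of $e^{-Q_2/2}$ have bounded absolute sum, so (2.19) yields
$$\mu[VX_1^{2j+1}]=o(1/L),\qquad\frac{\mu[VX_1^{2j}]}{(2j)!}=\frac{\mu[V(Q_1/2)^j]}{j!}+o(1/L).$$

Expand $e^{iX_1}$ up to degree $2j-1$ and $e^{-Q_1/2}$ up to degree $j-1$. The case $V=1$ bounds the integrals of both remainders by $C^j/(j!L)+o(1/L)$. Let $N\to\infty$ and then $j\to\infty$. We get
$$\mu[Ve^{iX_1}]=\mu[Ve^{-Q_1/2}]+o(1/L).$$
Together with (2.15), this is (2.14).

**Step 5. Sampling clusters.** Put $n=\log\ell$. Choose each cluster independently with probability $\pi_c=n\|h_c\|_2^2<1$. Let $h^*$ be the coarse part of $h$ plus the sum of $\pm h_c/\sqrt{\pi_c}$ over the chosen clusters, with independent random signs. With probability $1-o(1)$, its support has at most $2\ell^{1.22}$ points and $\|h^*\|_2=\|h\|_2+o(1)$.

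Since $X_c^2/\pi_c=O(1/n)$, we have pointwise
$$\mathbb Ee^{iX_{h^*}}=e^{iX_0}\prod_c\big(1-\pi_c+\pi_c\cos(X_c/\sqrt{\pi_c})\big)=e^{iX_0-Q/2}+O(Q/n).$$
Put $Y_c=\pm X_c/\sqrt{\pi_c}$. These functions have mean zero and squared $L^2(\mu)$ norm $O(1/(nL))$, and each frequency occurs in at most two of them. The Efron–Stein and Bessel inequalities give
$$\operatorname{Var}\mu[e^{iX_{h^*}}]\le C\,\mathbb E\sum_{c\text{ chosen}}\Big(|\mu[(e^{iX_{h^*}}-1)Y_c]|^2+\mu[Y_c^2]^2\Big)=O\Big(\frac1{nL^2}\Big).$$
By (2.14), $\psi_{h^*}(\zeta)-\psi_h(\zeta)\to0$ in probability.

Altogether we have discarded mass $O(1/\omega)+o(1)$. Use (2.4), let $\omega\to\infty$ slowly, and diagonalize over a countable dense set of $\zeta$. Normalizing suitable outcomes $h^*$ proves the proposition. ∎

### 2.6. Proof of Theorem 1.6(a)

Pass to a subsequence with $\nu_h\to\nu$. Concentration gives $\nu\{0\}=0$. By Lemma 2.3, the sequence $h^*$ of Proposition 2.7 has the same limit and is concentrated. Section 2.3 therefore applies to it.

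Discard the points with $|h^*|<\ell^{-0.62}$, whose mass is $o(1)$. What remains is a single block to which all of Lemma 2.6 applies. Transfer the coefficients by $x\mapsto v_x$. We obtain a function $h^\flat$ on a $(1+o(1))L$-admissible subset of a lattice.

By (ii) and (iii) of that lemma, the transfer preserves signed relations of length at most $k$ in both directions. Hence $X_{h^*}$ and $X_{h^\flat}$ have the same moments up to order $k$. Both are bounded by $\ell^{0.12}$, so Taylor's formula shows that the two sequences are equivalent. Thus $\nu_{h^\flat}\to\nu$.

By (2.2), $\nu\{\infty\}=0$. Lemma 2.3 now shows that $\Phi_h$ and $\Phi_{h^\flat}$ converge in $L^2$ to the same function. Factors $1+o(1)$ in the norm or in $L$ do not affect the limit, so it belongs to $\mathcal P$. ∎

### 2.7. Proof of Theorem 1.6(b)

The sets that define an element of $\mathcal P$ may have uncontrolled size and rank, and their parameters $L_n$ may be very sparse. We first find almost periods along which a fixed example can be refined to any larger scale.

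**Lemma 2.8.** *Let $h_n$ be a concentrated sequence supported on $L_n$-admissible subsets $A_n$ of lattices. Suppose that $L_n\to\infty$, $\|h_n\|_2\le1$ and $\|\Phi_{h_n}\|_4\ge a>0$. Along a subsequence there are sets $\Omega_n$ and lattice vectors $d_n\ne0$ such that the functions defined by $\widetilde u_n=\widetilde h_n1_{\Omega_n}$ satisfy*
$$\|u_n\|_2\ge c(a)>0,\qquad\|u_n\|_{L^2(A_n^c)}\to0,\qquad\|u_n(\cdot+d_n)-u_n\|_2\to0.$$

*Proof.* We omit the index $n$. Constants may depend on $a$.

*Finding a direction.* Use Lemma 2.2 with $m=4$ and the graph of $4$-close pairs, and put $\rho=w*w$. We have $\gamma\le\rho\le4$, $\|\gamma\|_1=O(L)$ and $\|\rho\|_2^2=O(L)$. By (2.3), $\sum\gamma\rho\ge cL$. Hence, for a small $c'>0$, the set $D=\{\rho\ge c'\}$ has size comparable to $L$. Moreover,
$$cL\le\mu[\widetilde w^2\,\widetilde{1_D}]\le\|\widetilde w^2\|_{L^{4/3}(\mu)}\|\widetilde{1_D}\|_{L^4(\mu)}\le CL^{1/4}\|\widetilde{1_D}\|_{L^4(\mu)}.$$
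So $D$ has at least $c|D|^3$ additive quadruples.

The Balog–Szemerédi–Gowers and Freiman theorems [18] imply that such a subset of a lattice has a fixed proportion of its points in a proper generalized arithmetic progression of bounded rank and size $O(|D|)$. Let $d$ be the step of the longest side. The length of that side tends to infinity.

Let $b_m$ be the uniform probability measure on $\{0,d,\dots,(m-1)d\}$. For each fixed $m$ and large $n$, some translate of this progression has average $\rho$ at least $c$. By Cauchy–Schwarz,
$$\||h|*b_m\|_2\ge c,\tag{2.22}$$
with $c$ independent of $m$.

For $0<\eta<1$ put
$$B=\{x\in A:|A\cap\{x+jd:|j|<m\}|\ge\eta m\}.$$
Cauchy–Schwarz in each window gives
$$\|(|h|1_{A\setminus B})*b_m\|_2\le\sqrt\eta.\tag{2.23}$$
By (2.22), $\|h1_B\|_2\ge c/2$ when $\eta$ is small.

Let $B^+=B+\{0,d,\dots,(m-1)d\}$. On each coset of $\mathbb Zd$, the set $B^+$ has at most $C/\eta$ times as many points as $A$. To see this, take a maximal $2m$-separated subset of $B$ in the coset. A coset meeting a subspace $V$ lies in $V+\mathbb Rd$. Thus $B^+\setminus\{0\}$ is $CL/\eta$-admissible, and (2.2) applies to functions on $B^+$ with constant $CL/\eta$.

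*Constructing $u$.* Pass to a subsequence along which the image of $|\widetilde h|^2\mu$ under $e_d$ converges to a measure on the circle. Let $\Omega$ be the preimage of a union of small disjoint arcs about its atoms. Let the number of arcs grow, and their lengths shrink, sufficiently slowly. Then the images of $|\widetilde u|^2\mu$ and $|\widetilde h-\widetilde u|^2\mu$ converge to the atomic and the continuous part, respectively.

For fixed $m$, the component of $u$ at a given atom is preserved, up to $o(1)$, by convolution with a modulation of $b_m$. Apply (2.23) to finitely many of these components and bound the rest by their norm. This gives
$$\lim_{\eta\to0}\sup_m\limsup_n|\langle u,h1_{A\setminus B}\rangle|=0.\tag{2.24}$$

We also claim that, for fixed $\eta$,
$$\lim_{m\to\infty}\limsup_n|\langle h-u,h1_B\rangle|=0.\tag{2.25}$$
Divide the circle into $m$ equal arcs, with preimages $I_i$ under $e_d$. The transforms $\beta_i$ of the corresponding $m$ modulations of $b_m$ satisfy $\sum|\beta_i|^2=1$, and $|\beta_i|\ge1/2$ on $I_i$. Put $F=\widetilde{h1_B}$. Since $F\beta_i$ has spectrum in $B^+$,
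$$\|F1_{I_i}\|_{L^4(\mu)}\le C(L/\eta)^{1/4}\|F\beta_i\|_{L^2(\mu)}.$$
The set $S=\{|\widetilde h|>\delta\sqrt L\}$ has measure at most $1/(\delta^2L)$. Hölder's inequality, first on each $I_i$ and then in $i$, gives
$$\mu\big[|\widetilde h-\widetilde u|\,|F|\,1_S\big]\le C(\eta\delta^2)^{-1/4}\Big(\sum_i\mu\big[|\widetilde h-\widetilde u|^21_{I_i}\big]^2\Big)^{1/4}.$$
The right side tends to zero as $n\to\infty$ and then $m\to\infty$, because the limiting measure has no atoms. The contribution of $S^c$ is small with $\delta$, by concentration. This proves (2.25).

Since $\langle u,h\rangle=\|u\|_2^2$, (2.24) and (2.25) show that the three numbers $\|u\|_2^2$, $\langle u,h1_B\rangle$ and $\|h1_B\|_2^2$ are arbitrarily close for suitable $\eta,m$ and large $n$. Hence $\|u-h1_B\|_2$ is arbitrarily small. This proves the first two assertions.

For the third, replace $d$ by positive multiples of it, chosen by simultaneous Dirichlet approximation at more and more of the atoms. ∎

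*Refinement.* Let $\phi\in\mathcal P$, take a defining sequence, and fix a small $\varepsilon>0$. Apply Lemma 2.8 repeatedly to the remainder, restricting it to $A_n$ at a cost of $o(1)$ each time. Up to $o(1)$, the transform of each remainder is a restriction of $\widetilde h_n$. It is therefore concentrated. As long as its norm exceeds $\varepsilon$, its profile has $L^4$ norm at least some $a(\varepsilon,\phi)>0$. So the process stops after a bounded number $I$ of steps.

Fix a large $n$, and write $A=A_n\subset\Lambda$ and $L_0=L_n$. We have found functions $u_1,\dots,u_I$ supported in $A$, and vectors $d_i\ne0$, with
$$\|u_i(\cdot+d_i)-u_i\|_2\le\varepsilon/I.$$
The decreasing rearrangement of their profiles, placed side by side, is within $2\varepsilon$ of $\phi$. These data are now fixed.

Choose a prime $r$ with $rL_0=(1-\varepsilon+o(1))L$. For large $N$, the lattice $\Lambda$ has index $r$ in $\Lambda_i=\Lambda+\mathbb Zd_i/r$. Define
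$$u_i'(x+jd_i/r)=r^{-1/2}u_i(x)\qquad(x\in A,\ 0\le j<r).$$
The support of $u_i'$ is $rL_0$-admissible. Indeed, it omits $0$, and a subspace $V$ containing $d_i$ contains at most $r|A\cap V|$ of its points. Any other nonzero $V$ contains at most $|A\cap(V+\mathbb Rd_i)|\le2L_0\dim V$ of them. It follows that $h'=\sum u_i'$, viewed on $\bigoplus\Lambda_i$, also has $rL_0$-admissible support $A'$.

The dual of $\Lambda_i$ is an $r$-fold cover of the dual of $\Lambda$. On the sheet where $e_{d_i/r}=e^{2\pi it/r}$ with $|t|\le1/2$, we have
$$|\widetilde{u_i'}|=\sqrt r\,|\widetilde u_i|\,(1-O(t^2)),\qquad|t|\le C|e_{d_i}-1|.$$
By almost periodicity and Parseval's identity, $|\widetilde{u_i'}|$ is within $O(\varepsilon/I)$ in $L^2(\mu)$ of $\sqrt r\,|\widetilde u_i|$ restricted to that sheet. The sheets for different $i$ are independent sets of measure $1/r$, so their overlaps are negligible.

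Thus the profile of $h'$ with parameter $rL_0$ is within $O(\varepsilon)$ of $\phi$. Its profile with parameter $L$ differs from this by a dilation close to the identity. Also $|\widetilde{h'}|=O(\sqrt L)$, with a constant depending on the fixed data.

*Embedding in $M$.* Since $\Lambda_i\subset r^{-1}\Lambda$, we may regard $A'$ as a set of $O(\ell)$ points with coordinates $O(\ell)$ in a fixed lattice $\mathbb Z^R$. Call a homomorphism $\varphi:\mathbb Z^R\to\mathbb Z_N$ *good* if its kernel contains no nonzero vector of length at most $\ell^2$. All but a proportion $o(1)$ of the homomorphisms are good. Let $Z$ count the good ones with $\varphi(A')\subset M$.

Fix a good $\varphi'$ and choose $\varphi$ uniformly. Let $j$ be the rank of $B=\{x\in A':\varphi(x)\in\varphi'(A')\}$. Linearly independent points of $A'$ remain independent modulo $N$, since their minors have size $\ell^{O(1)}$. Hence a given value $j\ge1$ has probability at most $|A'|^{2j}N^{-j}$. Admissibility gives $p^{-|B|}\le N^{(1-\varepsilon/2)j}$. Therefore
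$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+2\sum_{j=1}^R|A'|^{2j}N^{-\varepsilon j/2}=1+o(1).$$
So $Z>0$ with high probability.

Transfer $h'$ to a function $h$ on $M$ by a good homomorphism. The profiles of $h$ and $h'$ are uniformly bounded and, for large $N$, have the same even moments of any fixed order. Hence $\nu_h-\nu_{h'}\to0$ weakly. Finally, let $\varepsilon\to0$ slowly and normalize $h$. Lemma 2.3 gives $\Phi_h\to\phi$ in $L^2$. ∎

## 3. Appendix: proofs of Lemmas 2.1 and 2.4

*Proof of Lemma 2.1.* Horn's theorem [14] states that a finite family of vectors can be partitioned into $n$ linearly independent sets if every subfamily has at most $n$ times as many members as its rank. Apply it with $n=\lceil L\rceil$.

For positive definite matrices $G\preceq\mathrm{Id}$, consider
$$\Psi(G)=\sum_x\log\langle Gv_x,v_x\rangle-(L+2)\log\det G.$$
For each independent set $B$, Hadamard's inequality and eigenvalue interlacing give $\prod_{x\in B}\langle Gv_x,v_x\rangle\ge c_B\det G$, with $c_B>0$. Hence $\Psi(G)\ge-\log\det G-C$, and $\Psi$ attains its minimum at some $G$.

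Use the inner product given by this $G$. Contract the quadratic form by the factor $1-\delta$ in the direction $v$. Minimality gives
$$\sum_x\log\big(1-\delta\cos^2(v_x,v)\big)\ge(L+2)\log(1-\delta).$$
Divide by $\delta$ and let $\delta\to0$. ∎

*Proof of Lemma 2.4.* The functional
$$\Psi(F)=\tfrac12\|F\|_{L^q(\mu)}^2-\operatorname{Re}\mu[G\overline F]$$
vanishes at $0$ and is bounded below by $-\frac12\|G\|_{L^{q'}(\mu)}^2$. Its gradient is $H-G$, where $H=\|F\|_{L^q(\mu)}^{2-q}|F|^{q-2}F$. Its second derivative in a direction of $L^q(\mu)$ norm one is at most $q-1$.

Suppose that the required inequality fails at level $j$ for some $x\in C_j$. Adding $\frac{a_j}{8q}\sigma e_x$, for a suitable fourth root of unity $\sigma$, decreases $\Psi$ by at least
$$\frac{a_j^2}{32\sqrt2\,q}-\frac{a_j^2}{128\,q}\ge\frac{a_j^2}{100\,q}.$$
Make such additions until none is needed, and then pass to the next level. Summing the decreases proves the lemma. ∎

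## References

[1] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math. 134 (1998), 335–361.

[2] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, *An improved lower bound for sparse reconstruction from subsampled Hadamard matrices*, arXiv:1903.12135.

[3] W. Burstein, A. Iosevich and B. Krause, *Bourgain's Λ(p) selection theorem: a greedy proof with polynomial failure bounds*, arXiv:2609.12566.

[4] W. Burstein, A. Iosevich and B. Krause, *Fourier ratio and restricted isometry via entropic descent*, arXiv:2609.22568.

[5] W. Burstein, A. Iosevich and B. Krause, *A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems*, arXiv:2610.39025.

[6] W. Burstein, A. Iosevich, A. Mayeli and H. Nathan, *Fourier minimization and time series imputation*, arXiv:2506.19226.

[7] M.-C. Chang, *A polynomial bound in Freiman's theorem*, Duke Math. J. 113 (2002), 399–419.

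[8] D. Donoho and P. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math. 49 (1989), 906–931.

[9] Z. Dvir, S. Saraf and A. Wigderson, *Breaking the quadratic barrier for 3-LCC's over the reals*, Proc. 46th ACM Symposium on Theory of Computing, 2014.

[10] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. 65 (2002), 612–625.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[12] B. Green and R. Morris, *Counting sets with small sumset and applications*, Combinatorica 36 (2016), 129–159.

[13] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Majorizing measures and proportional subsets of bounded orthonormal systems*, arXiv:0801.3556.

[14] A. Horn, *A characterization of unions of linearly independent sets*, J. London Math. Soc. 30 (1955), 494–496.

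[15] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed., Springer, 2008.

[16] D. L. McLeish, *Dependent central limit theorems and invariance principles*, Ann. Probab. 2 (1974), 620–628.

[17] M. Talagrand, *Selecting a proportion of characters*, Israel J. Math. 108 (1998), 173–191.

[18] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
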